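\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm,enumerate}
\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Asm}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lf}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\bm A}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bh}{\bm h}
\newcommand{\bn}{\bm n}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bxi}{\bm\xi}
\newcommand{\balp}{\bm\alpha}
\newcommand{\bgam}{\bm\gamma}
\newcommand{\bone}{\bm 1}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

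\title{Probabilistic Simplex Component Analysis\\ with an Unknown Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In probabilistic simplex component analysis (PRISM) one observes $\by=\bA\bs+\bv$, where $\bs$ is random on the unit simplex. Wu {\em et al.} proved that $\bA$ is identifiable if it is affinely independent, $\bs$ is uniform, and $\bv$ is white Gaussian with known variance. This study removes the three assumptions together. We allow any number of distinct columns that are not all coplanar, any Dirichlet prior, and noise of unknown law. The columns and the prior are shown to be identifiable under all symmetric noise laws, with no moment condition, if and only if they are not centrally symmetric. Up to translation, this remains true when the noise also contains independent low-dimensional interferers with arbitrary laws in unknown subspaces. If the true noise is Gaussian, the fitted noise law may be left entirely free. For uniform priors and any light-tailed noise, the only possible ambiguity besides translation is an exchange of factors between signal and noise. The proofs rest on an irreducibility theorem for the high-frequency expansion of the characteristic function of $\bA\bs$.
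\end{abstract}

\section{Introduction}

Suppose that our data points are random convex combinations of a few unknown vectors, seen through additive noise, and that nobody tells us what the noise looks like. Can those vectors still be recovered? The question arises in hyperspectral unmixing and in related factorization problems, where the number of materials, the distribution of their proportions and the noise distribution are all unknown. We study it for the PRISM model of Wu, Ma, Li, So and Sidiropoulos~\cite{wu}.

\subsection{Background and State of the Art}

The main theorem of \cite{wu} says that population maximum likelihood (ML) recovers the vertices up to permutation. It assumes a known number of affinely independent vertices, a uniform prior, and white Gaussian noise of known variance. Following \cite{khem}, its proof cancels the Fourier transform of the noise, and this step needs the noise law.

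Later work proceeds along two lines. The first keeps a parametric observation model. Saberi {\em et al.}~\cite{saberi} give sample complexity bounds for a uniform simplex in white Gaussian noise of unknown variance. Chakraborty and Nguyen~\cite{chak} treat nonparametric low-dimensional signals with a parametric noise family. For admixture models with a Dirichlet prior, moment methods first required linear independence and a known total concentration~\cite{anand}. Do {\em et al.}~\cite{do} removed the former requirement, and Nguyen and Ho~\cite{nh1,nh2} removed both. In particular, \cite[Theorem~1]{nh2} implies that, for a given number of distinct columns, the law of the noise-free signal determines the columns and the prior.

The second line is deconvolution with unknown noise. Gassiat, Le~Corff and Leh\'ericy~\cite{gassiat} identify a light-tailed signal when the noise splits into two independent, known blocks of coordinates and the signal satisfies a dependence condition. Delaigle and Hall~\cite{dh} handle symmetric univariate noise through the phase of the characteristic function, under an indecomposability-type assumption on the signal.

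\subsection{Contributions of the Present Study}

We let the columns be any finite set of points that do not lie in a plane. They may outnumber the dimension, and some may lie inside the convex hull of the others. Their number and the Dirichlet parameter are unknown. The results hold for every such configuration, and not only for generic ones.

{\em 1) Symmetric noise and interference:} Under symmetric noise of arbitrary unknown law, the only obstruction to identifiability is central symmetry of the signal. Finitely many independent low-dimensional interferers may be added, with unknown subspaces and arbitrary laws. No moments are needed.

{\em 2) An unrestricted fitted noise law:} If the true noise is Gaussian, or light-tailed and infinitely divisible, then ML over all model orders, all Dirichlet priors and {\em all} noise laws still returns the truth up to translation. For uniform priors we also describe the possible ambiguities under any light-tailed noise.

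{\em 3) Irreducibility:} We attach a Laurent polynomial to the characteristic function of the signal and prove that it is irreducible. The signal therefore behaves like a prime under convolution, and this takes the place of Fourier cancellation.

\subsection{Comparison with Related Studies and Organization}

Compared with \cite{wu,saberi,chak,do,nh1,nh2}, our noise is nonparametric, but we give no estimation rates. Compared with \cite{gassiat,dh}, our signal class is narrower. In return, indecomposability is proved rather than assumed, and no known block structure is needed.

Several tools are borrowed. The use of the phase comes from \cite{dh}, and continuing an identity from a neighborhood of the origin is as in \cite{gassiat}. Removing independent components by finite differences is the Darmois--Skitovich method~\cite{klr}. Factoring and dividing exponential sums as Laurent polynomials goes back to Ritt~\cite{ritt1,ritt2}. Our use of Newton polytopes and chains of triangles is in the spirit of \cite{gao,shephard}. Theorem~\ref{thm:2} uses Ax's theorem~\cite{ax}; zeros of Fourier transforms of polytopes are studied in \cite{mr,ks}. The main new step is a degeneration argument that gives irreducibility for any polytope and any real Dirichlet parameter.

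Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:form} gives the model. Section~\ref{sec:id} states the results and explains the idea, and Section~\ref{sec:con} concludes. The formal proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

A {\em parameter} is a pair $\theta=(\bA,\balp)$, where $\bA\in\R^{M\times N}$ has $N\ge2$ distinct columns $\ba_i$ and $\balp\in\R^N$ has positive entries. Repeated columns can always be merged by adding their $\alpha_i$'s. We write $|\balp|=\sum_i\alpha_i$, and $d(\theta)$ for the dimension of the convex hull $\conv(\bA)$. With $\bs$ Dirichlet distributed with parameter $\balp$, let
\[
\phi_\theta(\bxi)=\E[e^{\ii\bxi^\top\bA\bs}].
\]
The characteristic function of a random vector $\bv$ is $\phi_{\bv}$.

We write $\theta\simeq\theta'$ if, after relabeling, $\balp=\balp'$ and $\bA=\bA'+\bb\bone^\top$ for some $\bb$. Let $\theta^-=(-\bA,\balp)$. We call $\theta$ {\em centrally symmetric} if $\theta^-\simeq\theta$. This never happens when $\bA$ is affinely independent and $N\ge3$.

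Put $\ell_{ij}(\bxi)=\bxi^\top(\ba_i-\ba_j)$. A {\em chamber} is a component of $\{\bxi\in\R^M\mid \ell_{ij}(\bxi)\ne0\ \forall i\ne j\}$. A set is {\em non-null} if it is not Lebesgue null. The rising factorial is $(x)_k$, and complex powers are principal.

\subsection{Laurent Polynomials}

Let $\Lambda\subset\R^M$ be the group generated by $\Z^M$ and the columns of the finitely many parameters under discussion. For a field $\Lf$ of characteristic zero, $\Lf[\Lambda]$ is the ring of finite sums $p=\sum_{\bgam\in\Lambda}p_{\bgam}X^{\bgam}$. The {\em Newton polytope} of $p$ is the convex hull of its support in $\R^M$.

\begin{Fact}\label{fact:ring}
The ring $\Lf[\Lambda]$ has unique factorization, and its units are the nonzero monomials. The Newton polytope of a product is the Minkowski sum of those of the factors. A trinomial with non-collinear exponents is irreducible.
\end{Fact}
The first two statements are standard, since $\Lambda$ is free abelian of finite rank. For the last, extend two exponent differences to a basis of $\Lambda\otimes\Q$, and enlarge $\Lambda$ to the group generated by $1/n$ times that basis, for a suitable $n$. Up to a unit the trinomial becomes $p_0+p_1X_1^n+p_2X_2^n$, and Eisenstein's criterion applies.

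\subsection{The Symbol of a Dirichlet Signal}

Let $\K$ be the field of formal series $\sum_{\rho\in\R}b_\rho\tau^{-\rho}$, $b_\rho\in\C$, that have finitely many nonzero terms with $\rho$ below any given bound. The least $\rho$ that occurs is the {\em order}. When $\ell_{ij}(\bxi)\neq0$ for all $j\ne i$, define $c_i(\bxi)\in\K$ by
\begin{equation}\label{eq:ci}
c_i(\bxi)=\frac{\Gamma(|\balp|)}{\Gamma(\alpha_i)}\prod_{j\ne i}\big(\ii\tau\ell_{ij}(\bxi)\big)^{-\alpha_j}\sum_{k\ge0}(1-\alpha_i)_k\,m_{ik}(\bxi)\,(\ii\tau)^{-k},
\end{equation}
where $\sum_k m_{ik}(\bxi)x^k=\prod_{j\ne i}(1-x/\ell_{ij}(\bxi))^{-\alpha_j}$. Its order is $|\balp|-\alpha_i$.

\begin{Fact}\label{fact:exp}
For $\bxi$ in a chamber, $\phi_\theta(\tau\bxi)=\sum_i C_i(\tau)e^{\ii\tau\bxi^\top\ba_i}$, where $C_i(\tau)$ has the asymptotic expansion $c_i(\bxi)$ as $|\tau|\to\infty$, uniformly in $|\arg\tau|\le\pi/4$.
\end{Fact}
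The proof is in Appendix~\ref{app:exp}.

Call $\bxi$ {\em generic} if $\bgam\mapsto\bxi^\top\bgam$ is injective on $\Lambda$. Almost every $\bxi$ is generic. For such $\bxi$, a function $F(\tau)$ has {\em symbol} $p\in\K[\Lambda]$ if, for every $K$,
\[
F(\tau)=\textstyle\sum_{\bgam}p^{[K]}_{\bgam}(\tau)\,e^{\ii\tau\bxi^\top\bgam}+O(\tau^{-K}),\qquad\tau\to+\infty,
\]
where $p^{[K]}_{\bgam}$ keeps the terms with $\rho<K$. A nonzero trigonometric polynomial does not tend to zero. Hence
\begin{equation}\label{eq:nonzero}
\text{if a coefficient of $p$ has order at most $\rho$, then $F(\tau)$ is not $o(\tau^{-\rho})$.}
\end{equation}
So symbols are unique, and they respect sums and products. The symbol of $\phi_\theta(\tau\bxi)$ is
\[
f^\theta_{\bxi}=\textstyle\sum_{i=1}^Nc_i(\bxi)X^{\ba_i}.
\]

\section{Formulation}\label{sec:form}

The data points are independent copies of $\by=\bA_0\bs_0+\bv_0$, and $\theta_0=(\bA_0,\balp_0)$ is the true parameter.

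\begin{Asm}
The columns of $\bA_0$ are distinct and not all coplanar, that is, $d(\theta_0)\ge3$.
\end{Asm}
\begin{Asm}
The vector $\bs_0$ is $\balp_0$-Dirichlet distributed and independent of $\bv_0$.
\end{Asm}

A fitted model $\bA\bs+\bv$ is built in the same way from a parameter $\theta$ and a noise law. It need not satisfy Assumption~1 or have the right number of columns. Population ML minimizes the Kullback--Leibler divergence between the true and fitted laws. Over any class that contains the truth, its solutions are exactly the models with
\begin{equation}\label{eq:same}
\phi_{\theta_0}(\bxi)\,\phi_{\bv_0}(\bxi)=\phi_\theta(\bxi)\,\phi_{\bv}(\bxi)\quad\text{for all }\bxi\in\R^M.
\end{equation}

Some condition on the noise is unavoidable, because the noise could itself be a Dirichlet signal. We call a random vector $\bv$
\begin{itemize}
\item {\em symmetric} if $\bv$ and $-\bv$ have the same law;
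\item {\em thin} if there is an $\bh$ such that $\bh^\top\bv$ is almost surely constant while $\bh^\top\ba_{0,i}$ is not constant in $i$;
\item {\em light-tailed} if $\E[e^{t\|\bv\|}]<\infty$ for all $t$;
\item {\em regular} if it is light-tailed and, for each $\bxi$ in a non-null set, the entire function $\tau\mapsto\phi_{\bv}(\tau\bxi)$ has finitely many zeros in some sector $|\arg\tau|<\varepsilon$.
\end{itemize}
Any vector confined to an affine subspace of dimension less than $d(\theta_0)$ is thin. Sums of independent thin vectors thus include all Gaussian vectors, all vectors with independent coordinates, and all linear mixtures of finitely many independent sources. Every light-tailed infinitely divisible vector is regular, since its characteristic function has no complex zeros. This covers Gaussian noise with any covariance.

\section{ML Identifiability}\label{sec:id}

\subsection{The Identifiability Results}

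\begin{Theorem}\label{thm:1}
Let Assumptions 1--2 hold, and let $(\theta,\bv)$ satisfy \eqref{eq:same}. Then $\theta\simeq\theta_0$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\bv_0$ is regular, and $\bv$ is arbitrary;
\item each of $\bv_0$ and $\bv$ is a finite sum of independent thin vectors;
\item each of $\bv_0$ and $\bv$ is a finite sum of independent vectors that are thin or symmetric, and $\theta_0$ is not centrally symmetric.
\end{enumerate}
Conversely, if $\theta_0$ is centrally symmetric, then \eqref{eq:same} holds for some symmetric $\bv_0,\bv$ and some $\theta\not\simeq\theta_0$.
\end{Theorem}

The noise law is then identified too. Indeed, if $\bA=\bA_0+\bb\bone^\top$ after relabeling, then $\bv+\bb$ has the law of $\bv_0$, because $\phi_{\theta_0}$ is nonzero on a dense set. In particular $\bb=\bm0$ if both noises have mean zero or both are symmetric.

For uniform priors we can treat every light-tailed noise.

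\begin{Theorem}\label{thm:2}
Let Assumptions 1--2 and \eqref{eq:same} hold. Suppose that $\balp_0$ and $\balp$ are all-one vectors and that $\bv_0$ is light-tailed. Then either $\theta\simeq\theta_0$, or there is an entire function $\psi$ with
\[
\phi_{\bv_0}=\phi_\theta\,\psi,\qquad\phi_{\bv}=\phi_{\theta_0}\,\psi .
\]
\end{Theorem}

\begin{Remark}\rm
Take data from the model of \cite{wu} with at least four vertices. By Theorem~\ref{thm:1}(a), the conclusion of \cite[Theorem~1]{wu} survives when the likelihood is also maximized over $N\ge2$, over $\balp$, and over all zero-mean noise laws. The same is true for three vertices. Assumption~1 serves to make symbols irreducible, and the symbol of a triangle is irreducible by Fact~\ref{fact:ring}. For three non-collinear true columns, our proofs therefore give (a) as stated, and (b)--(c) for fitted models with at most three columns.
\end{Remark}

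\begin{Remark}\rm
A dimension condition is necessary. Let $M=1$ and use uniform priors. By \eqref{eq:unif} below, the columns $(0,1,3)$ and $(0,1,2,3,5,6)$ give the moment generating functions
\[
\Big(\frac{e^z-1}{z}\Big)^2\,\frac{e^z+2}{3}\qquad\text{and}\qquad\Big(\frac{e^z-1}{z}\Big)^5\,\frac{e^z+2}{3}.
\]
Neither parameter is centrally symmetric, yet the second signal is a translate of the first plus symmetric noise. So (a) and (c) fail for collinear columns.
\end{Remark}

\subsection{An Intuitive Outline of the Proof}

This subsection only conveys the idea. For $\balp=\bone$ there is the classical formula
\begin{equation}\label{eq:unif}
\E[e^{\bz^\top\bA\bs}]=(N-1)!\sum_{i=1}^N\frac{e^{\bz^\top\ba_i}}{\prod_{j\ne i}\ell_{ij}(\bz)},
\end{equation}
and the symbol simply treats the exponentials as variables. Symmetric noise has an even characteristic function, so \eqref{eq:same} gives $\phi_{\theta_0}\phi_{\theta^-}=\phi_{\theta_0^-}\phi_\theta$. If the symbol of $\theta_0$ is prime, it divides that of $\theta_0^-$ or that of $\theta$. In the first case $\theta_0$ is centrally symmetric, and in the second case $\theta\simeq\theta_0$.

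The difficulty is primality. The shape of $\conv(\bA)$ cannot decide it, since this polytope may be a cube or another Minkowski sum. We use instead the dependence of the coefficients on $\bxi$. On a two-dimensional face, a column outside the face makes one vertex coefficient singular while the other coefficients of the face stay regular. Two limits of this kind turn any factorization into a factorization of a trinomial, which must be trivial. Adjacent edges must then belong to the same factor, and so one factor takes the whole polytope. For non-integer $\alpha_i$ the role of the pole is played by the divergence of the series \eqref{eq:ci}.

\section{Conclusion and Discussion}\label{sec:con}

We have shown the following for PRISM with non-coplanar columns.
\begin{enumerate}[1.]
\item The model order, the columns, the Dirichlet prior and the noise law are jointly identifiable, up to translation, over large nonparametric noise classes.
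\item Under symmetric noise, central symmetry is the exact obstruction.
\end{enumerate}
We have not settled planar configurations with more than three columns, which lie between our theorem and the collinear counterexample. Theorem~\ref{thm:2} for general priors and finite-sample rates are also left open.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Fact~\ref{fact:exp}}\label{app:exp}

We use the classical representation of a Dirichlet average (cf.~\cite{carlson})
\[
\E[e^{\sum_jz_js_j}]=\frac{\Gamma(|\balp|)}{2\pi\ii}\int e^\zeta\prod_j(\zeta-z_j)^{-\alpha_j}\,d\zeta ,
\]
where a Hankel contour surrounds all the cuts $z_j+(-\infty,0]$. To verify it, expand in $1/\zeta$, apply Hankel's formula for $1/\Gamma$, and compare with the Dirichlet moments.

Take $z_j=\ii\tau\bxi^\top\ba_j$ with $|\arg\tau|\le\pi/4$. The cuts are then a constant multiple of $|\tau|$ apart, and the contour splits into one loop for each cut. This gives the stated sum, with
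\[
C_i(\tau)=\frac{\Gamma(|\balp|)}{2\pi\ii}\int e^\zeta\zeta^{-\alpha_i}\prod_{j\ne i}(\zeta+\ii\tau\ell_{ij}(\bxi))^{-\alpha_j}d\zeta
\]
over a fixed loop in $|{\rm Im}\,\zeta|\le1$. Expand the product in powers of $\zeta$. In this strip each base has modulus at least a constant times $|\tau|$, so the remainder after $K$ terms is $O(|\zeta|^K|\tau|^{\alpha_i-|\balp|-K})$. Hankel's formula and $1/\Gamma(\alpha_i-k)=(-1)^k(1-\alpha_i)_k/\Gamma(\alpha_i)$ give \eqref{eq:ci}. \done

\subsection{The Formal Proof of Theorem~\ref{thm:1}}

We use four propositions, proved in Appendices~\ref{app:irr}--\ref{app:sep}.

\begin{Prop}\label{prop:irr}
If $d(\theta)\ge3$, then $f^\theta_{\bxi}$ is irreducible in $\K[\Lambda]$ for almost every $\bxi$.
\end{Prop}

\begin{Prop}\label{prop:rig}
If $f^{\theta_0}_{\bxi}$ and $f^\theta_{\bxi}$ have a common non-unit factor for a non-null set of $\bxi$, then $\theta\simeq\theta_0$.
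\end{Prop}

\begin{Prop}\label{prop:div}
Let $\bxi$ be generic. If $\phi_{\theta_0}(\tau\bxi)/\phi_\theta(\tau\bxi)$ has finitely many poles in a sector $|\arg\tau|<\varepsilon$, then $f^\theta_{\bxi}$ divides $f^{\theta_0}_{\bxi}$.
\end{Prop}

\begin{Prop}\label{prop:sep}
Let $\mathcal D=\partial_{\bh_1}\cdots\partial_{\bh_r}$, $r\geq1$, where no $\bh_k^\top\ba_{0,i}$ is constant in $i$. Suppose that
\[
\mathcal D\big(\log\phi_{\theta_0}+\textstyle\sum_{m=1}^n\kappa_m\log\phi_{\theta_m}\big)=0
\]
near the origin, for some parameters $\theta_m$ and constants $\kappa_m$. Then $\theta_m\simeq\theta_0$ for some $m\ge1$.
\end{Prop}

{\em Case (a).} The signals are bounded and $\bv_0$ is light-tailed, so $\bv$ is light-tailed as well. Thus \eqref{eq:same} holds on $\C^M$, and $\phi_{\theta_0}/\phi_\theta=\phi_{\bv}/\phi_{\bv_0}$. By regularity and Proposition~\ref{prop:div}, $f^\theta_{\bxi}$ divides $f^{\theta_0}_{\bxi}$ for a non-null set of $\bxi$. It is a non-unit because $N\ge2$, so Proposition~\ref{prop:rig} applies.

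{\em Case (b).} Near the origin all the characteristic functions are close to $1$, and
\[
R:=\log\phi_{\theta_0}-\log\phi_\theta=\log\phi_{\bv}-\log\phi_{\bv_0}.
\]
If $\bw$ is thin with vector $\bh$, then $\log\phi_{\bw}(\bxi+t\bh)-\log\phi_{\bw}(\bxi)$ does not depend on $\bxi$. List one such vector for each thin component of either noise. Append two more vectors $\bh$ with $\bh^\top\ba_{0,i}$ non-constant, and call the list $\bh_1,\dots,\bh_r$. The successive differences with small steps $t\bh_1,\dots,t\bh_r$ annihilate the term of every thin component, and hence annihilate $R$. The function $R$ is analytic, so dividing by $t^r$ and letting $t\to0$ gives $\mathcal DR=0$. Proposition~\ref{prop:sep} gives $\theta\simeq\theta_0$.

{\em Case (c).} The symmetric components cancel in $R(\bxi)-R(-\bxi)$. The same differencing gives
\begin{equation}\label{eq:odd}
\mathcal D\big(\log\phi_{\theta_0}-\log\phi_{\theta_0^-}-\log\phi_\theta+\log\phi_{\theta^-}\big)=0 .
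\end{equation}
By Proposition~\ref{prop:sep}, one of $\theta_0^-,\theta,\theta^-$ is equivalent to $\theta_0$. The first is excluded by hypothesis. Suppose $\theta^-\simeq\theta_0$, so that also $\theta\simeq\theta_0^-$. A translation changes $\log\phi$ by a linear function, which $\mathcal D$ annihilates because $r\ge2$. Then \eqref{eq:odd} becomes $\mathcal D(\log\phi_{\theta_0}-\log\phi_{\theta_0^-})=0$. Proposition~\ref{prop:sep} now gives $\theta_0^-\simeq\theta_0$, a contradiction. Hence $\theta\simeq\theta_0$.

{\em The converse.} Let $\bm\mu=\E[\bA_0\bs_0]$ and $\theta=(2\bA_0-\bm\mu\bone^\top,\balp_0)$, so $\theta\not\simeq\theta_0$. If $\theta_0$ is centrally symmetric, then $\bA\bs-\bm\mu$ and $\bA_0\bs_0-\bm\mu$ are symmetric. Give $\bv_0$ the law of the former and $\bv$ the law of the latter. \done

\subsection{Proof of Proposition~\ref{prop:irr}}\label{app:irr}

Let $P=\conv(\bA)$. We need two lemmas.

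\begin{Lemma}\label{lem:dir}
Let $\Phi$ be a proper face of $P$, and let $\ba_m$ be a vertex of $\Phi$. There is a $\bu\ne\bm0$ such that:
\begin{enumerate}[(a)]
\item some $\ba_m-\ba_j$, $j\ne m$, is parallel to $\bu$, and all such differences are positive multiples of $\bu$;
\item no $\ba_i-\ba_j$ with $\ba_i\in\Phi$, $i\ne m$, $j\ne i$ is parallel to $\bu$.
\end{enumerate}
\end{Lemma}
{\em Proof:} Let $\lambda$ be an affine function that is zero on $\Phi$ and positive on $P\setminus\Phi$. Choose $\bz$ such that $\ba_m$ is the only minimizer of $\bz^\top\ba$ on $\Phi$. Maximize
\[
\frac{\bz^\top(\ba_j-\ba_i)}{\lambda(\ba_j)-\lambda(\ba_i)}\quad\text{over }\ba_i\in\Phi,\ \ba_j\notin\Phi .
\]
The denominator is positive and independent of $i$, so every maximizer has $i=m$. Let $\bu=\ba_m-\ba_j$ for one of them. Now suppose that $\ba_i\in\Phi$ and that $\ba_i-\ba_{j'}\neq\bm0$ is parallel to $\bu$. Since $\lambda$ varies along $\bu$, we have $\ba_{j'}\notin\Phi$, and $\ba_i-\ba_{j'}$ is a positive multiple of $\bu$. The ratio depends only on the direction, so $(i,j')$ is a maximizer and $i=m$. \done

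Limits of series are taken coefficient by coefficient. In all the limits below, the exponents stay in a fixed set that has finitely many elements below any bound. Such limits preserve polynomial identities.

\begin{Lemma}\label{lem:wall}
Let $\bxi_\varepsilon=\bxi_*+\varepsilon\bn$ for small $\varepsilon>0$, and let $J_i=\{j\ne i\mid\ell_{ij}(\bxi_*)=0\}$.
\begin{enumerate}[(a)]
\item If $J_i=\emptyset$, the coefficients of $c_i(\bxi_\varepsilon)$ are analytic at $\varepsilon=0$, and $c_i(\bxi_*)\ne0$.
\end{enumerate}
Suppose instead that $J_i\ne\emptyset$ and that the numbers $y_j=\ell_{ij}(\bn)$, $j\in J_i$, are all positive or all negative.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item If $\alpha_i\in\Z$, then $\varepsilon^\mu c_i(\bxi_\varepsilon)$ has a nonzero limit for some $\mu>0$.
\item Let $\alpha_i\notin\Z$, and let $p_0,\dots,p_n$ be complex polynomials in those $c_l$ with $J_l=\emptyset$. If $\sum_kp_kc_i^k$ vanishes along $\bxi_\varepsilon$, then so does every $p_k$.
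\end{enumerate}
\end{Lemma}
{\em Proof:} Part (a) is clear from \eqref{eq:ci}. In the other cases $\varepsilon^km_{ik}(\bxi_\varepsilon)$ is analytic at $\varepsilon=0$. Its value $\eta_k$ there is the coefficient of $x^k$ in $\prod_{j\in J_i}(1-x/y_j)^{-\alpha_j}$. The $y_j$'s have one sign, so there is no cancellation, and
\begin{equation}\label{eq:eta}
|\eta_k|\ge\frac{(\alpha_j)_k}{k!\,|y_j|^k}>0\qquad\text{for any }j\in J_i.
\end{equation}
If $\alpha_i\in\Z$, the sum in \eqref{eq:ci} ends at $k=\alpha_i-1$. This gives (b) with $\mu=\alpha_i-1+\sum_{j\in J_i}\alpha_j$.

If $\alpha_i\notin\Z$, then $(1-\alpha_i)_k$ grows factorially. By \eqref{eq:eta}, the series
\[
U(x)=\textstyle\sum_k(1-\alpha_i)_k\,\eta_k\,(x/\ii)^k
\]
has radius of convergence zero. Expand all coefficients in powers of $\varepsilon$ and substitute $\tau^{-1}=\varepsilon x$. This only relabels monomials, as $\tau^{-\rho}\varepsilon^b=x^\rho\varepsilon^{\rho+b}$. By (a), only integers $b\ge0$ occur in $p_k$. So $p_k$ becomes a series in increasing real powers of $\varepsilon$, whose coefficients are {\em finite} sums of real powers of $x$. On the other hand, $c_i$ becomes a nonzero monomial in $(\varepsilon,x)$ times $U(x)+O(\varepsilon)$.

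Suppose that some $p_k$ is not zero. The lowest power of $\varepsilon$ among the terms $p_kc_i^k$ yields a relation $\sum_kq_k(x)U(x)^k=0$, where the $q_k$'s are finite sums of real powers of $x$, not all zero. Keeping one class of exponents modulo $\Z$ shows that $U$ is algebraic over $\C(x)$. Algebraic power series converge near the origin, so this is a contradiction. \done

Now suppose that $f^\theta_{\bxi}$ is reducible for a non-null set of $\bxi$.

\medskip
{\em Step 1: A variety of factorizations.} There are countably many finite subsets of $\Lambda$. Hence, for a non-null set of $\bxi$ in one chamber, the two factors have fixed supports $\mathcal B_1,\mathcal B_2$. Each support has at least two points, and $\conv(\mathcal B_1)+\conv(\mathcal B_2)=P$. Let $\Lf$ be the algebraic closure of $\K$, and define
\[
W=\Big\{\bw\in\Lf^N\ \Big|\ \sum_iw_iX^{\ba_i}=g_1g_2\text{ for some }g_k\in\Lf[\Lambda]\text{ with support in }\mathcal B_k\Big\}.
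\]
Multiplication is a morphism, defined over $\Q$, from a product of two projective spaces to a projective space. By elimination theory, $W$ is therefore the zero set of polynomials with complex coefficients. In particular, $W$ is closed under the limits considered above.

The set $W$ is also invariant under $w_i\mapsto\kappa\chi(\ba_i)w_i$, for any $\kappa\in\Lf^\times$ and any homomorphism $\chi:\Lambda\to\Lf^\times$. This includes the scalings
\begin{equation}\label{eq:scale}
w_i\mapsto t^{\lambda(\ba_i)}w_i,\qquad t>0,\quad\lambda\text{ affine}.
\end{equation}

For a complex polynomial $p$, each coefficient of $p(c_1(\bxi),\dots,c_N(\bxi))$ is analytic in $\bxi$. Thus $(c_i(\bxi))_i\in W$ on the whole chamber. The complement of the complex hyperplanes $\ell_{ij}=0$ is connected. Continuing \eqref{eq:ci} through it to another chamber returns the same formula, multiplied by a nonzero constant. So for {\em every} chamber there are $\omega_i\in\C^\times$ such that $(\omega_ic_i(\bxi))_i\in W$ throughout that chamber.

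\medskip
{\em Step 2: Restriction to a face.} Let $\Phi$ be a two-dimensional face of $P$. It is proper because $d(\theta)\ge3$. Apply \eqref{eq:scale} with $\lambda$ zero on $\Phi$ and positive on $P\setminus\Phi$, and let $t\to0$. In each chamber we obtain $\bw(\bxi)\in W$, where
\[
w_i(\bxi)=\omega_ic_i(\bxi)\ \text{ if }\ba_i\in\Phi,\qquad w_i(\bxi)=0\ \text{ otherwise}.
\]

We claim that the entries at the vertices $\ba_m$ of $\Phi$ with $\alpha_m\notin\Z$ may be replaced by arbitrary values without leaving $W$. Let $p=\sum_kp_kw_m^k$ be a complex polynomial that vanishes on $\bw(\bxi)$ throughout the chamber, with the $p_k$'s free of $w_m$. Take $\bu$ from Lemma~\ref{lem:dir}. Let $\bxi_*$ range over a small open subset of $\bu^\perp$ that meets no other hyperplane $\ell_{ij}=0$. Continue the identity analytically to the chamber that contains the points $\bxi_*+\varepsilon\bu$. By Lemmas~\ref{lem:dir} and~\ref{lem:wall}(c), every $p_k$ vanishes there on an open set. Continuing back, every $p_k$ vanishes on $\bw(\bxi)$ in the original chamber. Repeating the argument with the $p_k$'s and the next such vertex proves the claim.

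\medskip
{\em Step 3: Choice of a path.} Let $\ba_1,\ba_2,\ba_3$ be any three consecutive vertices of $\Phi$. Let $S$ index the columns on the edge $[\ba_2,\ba_3]$, and take $\bu$ from Lemma~\ref{lem:dir} for $\ba_1$. Since $d(\theta)\ge3$, there is an $\bn$ orthogonal to $\bu$ and to $\ba_2-\ba_3$ such that the numbers $y_j=\bn^\top(\ba_2-\ba_j)$ are not all zero. Choose $\bxi_0\in\bu^\perp$ with $\ell_{ij}(\bxi_0)\ne0$ whenever $\ba_i-\ba_j$ is not parallel to $\bu$. For $i\in S$ and $j\ne i$,
\[
\ell_{ij}(\bxi_0+t\bn)=\bxi_0^\top(\ba_i-\ba_j)+ty_j .
\]
If $y_j=0$, this never vanishes, by Lemma~\ref{lem:dir}(b). Otherwise it vanishes at $t_{ij}=\bxi_0^\top(\ba_j-\ba_i)/y_j$. Let $t_*$ be the largest $t_{ij}$, and put $\bxi_*=\bxi_0+t_*\bn$.

The values $\bxi_0^\top\ba_i$ are strictly monotone along the edge. So if $t_{ij}=t_*$ and $y_j>0$, then $\ba_i$ is the endpoint with the smaller value. If $t_{ij}=t_*$ and $y_j<0$, it is the other endpoint. Consequently, at $\bxi_*$:
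\begin{itemize}
\item $J_i=\emptyset$ for $i\in S\setminus\{2,3\}$;
\item at least one of $J_2,J_3$ is nonempty;
\item on each of $J_2,J_3$ the $y_j$'s have a single strict sign.
\end{itemize}
For small $\varepsilon>0$, the only $\ell_{ij}$'s that vanish at $\bxi_*+\varepsilon\bn$ are those with $\ba_i-\ba_j$ parallel to $\bu$. The points $\bxi=\bxi_*+\varepsilon\bn+\delta\bu$, with $\varepsilon>0$ small and $\delta>0$ small in terms of $\varepsilon$, all lie in one chamber.

\medskip
{\em Step 4: Degeneration to a trinomial.} Consider $\bw(\bxi)$ at these points. If $\alpha_1\notin\Z$, replace $w_1$ by $1/\delta$. If $\alpha_m\notin\Z$ for $m\in\{2,3\}$, replace $w_m$ by $1/\varepsilon$. By Step~2 the vector stays in $W$.

First fix $\varepsilon$ and let $\delta\to0$. By Lemmas~\ref{lem:dir} and~\ref{lem:wall}, $\delta^{\mu_1}w_1$ has a nonzero limit for some $\mu_1>0$, and all the other entries converge. Apply \eqref{eq:scale} with $t=\delta$, where $\lambda$ vanishes on $[\ba_2,\ba_3]$ and $\lambda(\ba_1)=\mu_1$. This $\lambda$ is positive on the rest of $\Phi$. The limit is a point of $W$ supported on $\{1\}\cup S$, with nonzero first entry. Its entries in $S$ are $\omega_ic_i(\bxi_*+\varepsilon\bn)$, or $1/\varepsilon$ if they were replaced.

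We can rescale the first entry to $1$ without changing those in $S$. Indeed, $\ba_1$ is not on the line through the edge, and $\Lf^\times$ is a divisible group. So there is a $\chi$ that is trivial on the differences along the edge and takes any prescribed value at $\ba_1-\ba_2$.

Now let $\varepsilon\to0$. By Step~3 and Lemma~\ref{lem:wall}, there are $\mu_2,\mu_3\ge0$, not both zero, such that $\varepsilon^{\mu_2}w_2$ and $\varepsilon^{\mu_3}w_3$ have nonzero limits. The other entries converge. Apply \eqref{eq:scale} with $t=\varepsilon$, $\lambda(\ba_1)=0$, $\lambda(\ba_2)=\mu_2$ and $\lambda(\ba_3)=\mu_3$. This $\lambda$ is positive inside the edge. In the limit, {\em $W$ contains a vector whose support is exactly $\{1,2,3\}$.}

\medskip
{\em Step 5: Conclusion.} Every vertex $\ba$ of $P$ is uniquely a sum $\beta_1(\ba)+\beta_2(\ba)$ with $\beta_k(\ba)\in\mathcal B_k$. The coefficient of $X^{\ba}$ in $g_1g_2$ is the product of the coefficients at these two points. By Fact~\ref{fact:ring}, one factor of the trinomial from Step~4 is a monomial. Hence $\beta_1$ or $\beta_2$ is constant on $\{\ba_1,\ba_2,\ba_3\}$.

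Give an edge of $P$ the color $k$ if $\beta_k$ agrees at its endpoints. Each edge then has exactly one color, and consecutive edges of a two-dimensional face have the same color. The graphs of $P$ and of its vertex figures are connected, so all edges have the same color $k$. Thus $\beta_k$ is constant on the vertices of $P$. But every vertex of $\conv(\mathcal B_k)$ is a value of $\beta_k$. So $\mathcal B_k$ is a single point, a contradiction. \done

\subsection{Proof of Proposition~\ref{prop:rig}}

By Proposition~\ref{prop:irr}, $f^{\theta_0}_{\bxi}$ divides $f^\theta_{\bxi}$ on a non-null set. Then $\conv(\bA_0)$ is a Minkowski summand of $\conv(\bA)$, so $d(\theta)\ge3$. By Proposition~\ref{prop:irr} again, the two symbols differ by a monomial factor on a non-null set.

After relabeling we thus have $\bA=\bA_0+\bb\bone^\top$, and the ratio of the $i$th coefficients does not depend on $i$. Comparing orders in \eqref{eq:ci} shows that $\alpha_i-\alpha_{0,i}$ is a constant $\kappa$. Comparing the moduli of the leading terms shows that
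\[
\frac{\Gamma(\alpha_{0,i})}{\Gamma(\alpha_i)}\prod_{j\ne i}|\ell_{ij}(\bxi)|^{-\kappa}
\]
does not depend on $i$. If $\kappa\ne0$, the polynomials $\prod_{j\ne i}\ell_{ij}^2$ are constant multiples of one another on a non-null set, and hence everywhere. Apply Lemma~\ref{lem:dir} to an edge. The linear form $\bxi^\top\bu$ divides the polynomial of one endpoint but not that of the other, a contradiction. Hence $\kappa=0$. \done

\subsection{Proof of Proposition~\ref{prop:div}}

Write $F(\tau)=\phi_{\theta_0}(\tau\bxi)$ and $G(\tau)=\phi_\theta(\tau\bxi)$, with symbols $f$ and $g$. Call $\bxi^\top\bgam$ the frequency of $X^{\bgam}$. Let $L>0$ be the length of the interval spanned by the frequencies of $g$, and let $\nu$ be the top frequency of $f$.

Starting from $f$, repeatedly cancel the term of lowest frequency by a monomial multiple of $g$, as long as that frequency is at most $\nu-L$. No frequency above $\nu$ appears. The lowest frequency increases strictly. It is always a frequency of $f$ plus a sum of positive frequency differences of $g$, and only finitely many such numbers are at most $\nu$. So the process stops with $f=qg+r$, where the frequencies of $r$ lie in $(\nu-L,\nu]$.

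Suppose $r\ne0$. Its frequencies span an interval of length $L-2\delta$ for some $\delta>0$. Fix $\rho>0$ such that all nonzero coefficients of $g$ and $r$ have order in $[-\rho,\rho]$. Take $C$ large, in particular with $C\delta>3\rho$, and put
\[
\Omega=\{\tau\mid{\rm Re}\,\tau\ge\tau_0,\ |{\rm Im}\,\tau|\le C\log{\rm Re}\,\tau\}.
\]
For large $\tau_0$, the quotient $F/G$ is holomorphic on a neighborhood of $\Omega$.

Truncate the coefficients of $q$ at a high order and replace $X^{\bgam}$ by $e^{\ii\tau\bxi^\top\bgam}$. Call the resulting function $Q$, and let $R=F-QG$. Every exponential involved is polynomially bounded on $\Omega$. So by Fact~\ref{fact:exp}, if the truncation order is high enough, $R$ agrees on $\Omega$ with the corresponding truncation of $r$ up to $O(|\tau|^{-\rho-1})$. By \eqref{eq:nonzero}, $R$ is not $o(\tau^{-\rho})$ on the real axis.

Multiply $G$ and $R$ by factors $e^{\ii\tau\omega}$, with $\omega$ real, so that the frequency intervals of $g$ and $r$ are centered at zero. On each curved side of $\Omega$, an extreme frequency of $G$ dominates once $C$ is large. There, for large $|\tau|$ and some $c>0$,
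\[
|G|\ge c|\tau|^{CL/2-\rho},\qquad R=O(|\tau|^{C(L/2-\delta)+\rho}).
\]
Hence the holomorphic function $H=\tau^{C\delta-2\rho}R/G$ is bounded on the boundary of $\Omega$.

The function $G$ is entire of order at most one. By Hadamard's minimum modulus theorem \cite[\S8.7]{titch}, $|G|\ge\exp(-|\tau|^{3/2})$ on circles of arbitrarily large radius. Apply the maximum principle to $He^{-t\tau^2}$ on the part of $\Omega$ inside these circles, let the radius grow, and then let $t\downarrow0$. This shows that $H$ is bounded on $\Omega$. Since $|G|\le1$ on the real axis, we get $R=O(\tau^{2\rho-C\delta})=o(\tau^{-\rho})$ there. This contradiction gives $r=0$. \done

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

By induction on $r$,
\[
\phi^r\,\mathcal D\log\phi=(-1)^{r-1}(r-1)!\,\textstyle\prod_k\partial_{\bh_k}\phi+\phi\cdot(\text{a polynomial in $\phi$ and its derivatives}).
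\]
Clearing denominators in the hypothesis therefore gives
\begin{equation}\label{eq:clear}
\prod_{k=1}^r\partial_{\bh_k}\phi_{\theta_0}\cdot\prod_{m=1}^n\phi_{\theta_m}^r=\phi_{\theta_0}\,Q,
\end{equation}
where $Q$ is a polynomial in $\phi_{\theta_0},\dots,\phi_{\theta_n}$ and their derivatives. By analyticity, \eqref{eq:clear} holds on $\R^M$. All these derivatives have symbols, because
\begin{equation}\label{eq:der}
\partial_{\bh}\phi_{(\bA,\balp)}=\ii\sum_j\frac{\alpha_j}{|\balp|}(\bh^\top\ba_j)\,\phi_{(\bA,\balp+\bm e_j)},
\end{equation}
where $\bm e_j$ is the $j$th unit vector. For almost every $\bxi$, the element $f^{\theta_0}_{\bxi}$ is prime by Proposition~\ref{prop:irr}. So it divides the symbol of one factor on the left of \eqref{eq:clear}.

By \eqref{eq:ci} and \eqref{eq:der}, the symbol of $\partial_{\bh_k}\phi_{\theta_0}$ is
\[
\textstyle\sum_i\big(\ii\,\bh_k^\top\ba_{0,i}+\text{terms of positive order}\big)\,c_i(\bxi)X^{\ba_{0,i}},
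\]
with $c_i$ taken for $\theta_0$. If $f^{\theta_0}_{\bxi}$ divided it, the Newton polytopes would force the quotient to lie in $\K$. Then $\bh_k^\top\ba_{0,i}$ would be constant in $i$, which is excluded. Hence $f^{\theta_0}_{\bxi}$ divides some $f^{\theta_m}_{\bxi}$ with $m\geq1$. One value of $m$ serves for a non-null set of $\bxi$, and Proposition~\ref{prop:rig} finishes the proof. \done

\subsection{Proof of Theorem~\ref{thm:2}}

We use the following form of Ax's theorem.

\begin{Fact}[\cite{ax}]\label{fact:ax}
Let $y_1,\dots,y_r$ be holomorphic functions on a connected complex manifold that are linearly independent over $\Q$ modulo constants. Then the transcendence degree of $\C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ over $\C$ is at least $r$ plus the generic rank of the Jacobian of $(y_1,\dots,y_r)$.
\end{Fact}

Let $F$ and $G$ be the entire functions \eqref{eq:unif} for $\theta_0$ and $\theta$. As in case (a), \eqref{eq:same} holds on $\C^M$. Suppose that the common zero set of $F$ and $G$ has codimension at least two. Then $\psi=\phi_{\bv_0}/\phi_\theta=\phi_{\bv}/\phi_{\theta_0}$ is holomorphic outside a set of codimension at least two, and it is entire by Riemann's extension theorem.

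Otherwise $F$ and $G$ both vanish on a connected complex manifold $Z$ of dimension $M-1$. We show that then $\theta\simeq\theta_0$. Below, $\ba_i$ and $\ell_{ij}$ refer to $\theta_0$.

First, $Z$ lies in no hyperplane $\bgam^\top\bz=\kappa$ with real $\bgam\ne\bm0$ and $\kappa\in\C$. If it did, $F$ would vanish on the whole hyperplane, and $\kappa\ne0$ because $F(\bm0)=1$. Choose a real $\bxi$ with $\bgam^\top\bxi=1$. Choose a real $\bn\perp\bgam$ such that $\ell_{ij}(\bn)=0$ only when $\ba_i-\ba_j$ is parallel to $\bgam$. Put $\bz=\kappa(\bxi+t\bn)$ in \eqref{eq:unif}, and let $S$ be the set of indices that maximize $\bn^\top\ba_i$. Distinct exponentials are linearly independent over $\C(t)$, so
\[
\sum_{i\in S}\frac{e^{\kappa\bxi^\top\ba_i}}{\prod_{j\ne i}\ell_{ij}(\bxi+t\bn)}=0\quad\text{identically in }t.
\]
The columns are not collinear, so some $j$ lies outside $S$. The poles of the $i$th term are at $t=\bxi^\top(\ba_j-\ba_i)/\ell_{ij}(\bn)$ for $j\notin S$. Here $\ell_{ij}(\bn)$ is positive and independent of $i\in S$, and the numbers $\bxi^\top\ba_i$, $i\in S$, are distinct. The largest pole therefore occurs in only one term, a contradiction.

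Second, let $\bgam_1,\dots,\bgam_r$ be a basis of $\Lambda$, and put $y_k=\bgam_k^\top\bz$ on $Z$. These functions are independent modulo constants, by what we just proved. Since $\Z^M\subset\Lambda$, they generate the same field as the coordinates of $\bz$, and their Jacobian has rank $M-1$. Let $\mathfrak p\subset\C[\bz][\Lambda]$ be the prime ideal of elements that vanish on $Z$ when $X^{\bgam}=e^{\bgam^\top\bz}$. The ring has dimension $M+r$, so Fact~\ref{fact:ax} shows that $\mathfrak p$ has height at most one. It contains the two nonzero elements obtained from \eqref{eq:unif} for $F$ and $G$ by clearing denominators. By unique factorization, $\mathfrak p=(p)$ for some $p$ that divides both.

If $p$ had a single term $p_0(\bz)X^{\bgam}$, then $p_0$ would divide a product of $\ell_{ij}$'s. Then $Z$ would lie in a hyperplane $\ell_{ij}=0$, which we excluded. So $p$ has at least two terms. Substituting $\bz=\ii\tau\bxi$ gives a common non-unit factor of $f^{\theta_0}_{\bxi}$ and $f^\theta_{\bxi}$ for almost every $\bxi$. Proposition~\ref{prop:rig} gives $\theta\simeq\theta_0$. \done

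\begin{thebibliography}{99}
\bibitem{wu} R.~Wu, W.-K.~Ma, Y.~Li, A.~M.-C.~So, and N.~D.~Sidiropoulos, ``Probabilistic simplex component analysis,'' arXiv:2103.10027, 2021.
\bibitem{khem} I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen, ``Variational autoencoders and nonlinear ICA: A unifying framework,'' in {\em Proc. AISTATS}, 2020.
\bibitem{saberi} S.~A.~H.~Saberi, A.~Najafi, A.~Motahari, and B.~H.~Khalaj, ``Fundamental limits of learning high-dimensional simplices in noisy regimes,'' arXiv:2506.10101, 2025.
\bibitem{chak} S.~Chakraborty and X.~Nguyen, ``Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces,'' arXiv:2604.17236, 2026.
\bibitem{anand} A.~Anandkumar, D.~P.~Foster, D.~Hsu, S.~M.~Kakade, and Y.-K.~Liu, ``A spectral algorithm for latent Dirichlet allocation,'' in {\em Proc. NIPS}, 2012.
\bibitem{do} D.~Do, S.~Chakraborty, J.~Terhorst, and X.~Nguyen, ``Dirichlet moment tensors and the correspondence between admixture and mixture of product models,'' arXiv:2509.25441, 2025.
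\bibitem{nh1} V.~Nguyen and N.~Ho, ``The geometry of latent recovery in Gaussian admixture models,'' arXiv:2612.03267, 2026.
\bibitem{nh2} V.~Nguyen and N.~Ho, ``The geometry of identifiability and recovery in categorical admixture models,'' arXiv:2612.41741, 2026.
\bibitem{gassiat} \'E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy, ``Deconvolution with unknown noise distribution is possible for multivariate signals,'' {\em Ann. Statist.}, vol.~50, 2022; arXiv:2006.14226.
\bibitem{dh} A.~Delaigle and P.~Hall, ``Methodology for non-parametric deconvolution when the error distribution is unknown,'' {\em J. R. Stat. Soc. B}, vol.~78, 2016.
\bibitem{klr} A.~M.~Kagan, Yu.~V.~Linnik, and C.~R.~Rao, {\em Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{ritt1} J.~F.~Ritt, ``A factorization theory for functions $\sum_{i=1}^n a_ie^{\alpha_ix}$,'' {\em Trans. Amer. Math. Soc.}, vol.~29, 1927.
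\bibitem{ritt2} J.~F.~Ritt, ``On the zeros of exponential polynomials,'' {\em Trans. Amer. Math. Soc.}, vol.~31, 1929.
\bibitem{gao} S.~Gao, ``Absolute irreducibility of polynomials via Newton polytopes,'' {\em J. Algebra}, vol.~237, 2001.
\bibitem{shephard} G.~C.~Shephard, ``Decomposable convex polyhedra,'' {\em Mathematika}, vol.~10, 1963.
\bibitem{ax} J.~Ax, ``On Schanuel's conjectures,'' {\em Ann. of Math.}, vol.~93, 1971.
\bibitem{mr} F.~C.~Machado and S.~Robins, ``The null set of a polytope, and the Pompeiu property for polytopes,'' arXiv:2104.01957, 2021.
\bibitem{ks} M.~N.~Kolountzakis and E.~Spyridakis, ``Curves in the Fourier zeros of polytopal regions and the Pompeiu problem,'' arXiv:2404.03405, 2024.
\bibitem{carlson} B.~C.~Carlson, {\em Special Functions of Applied Mathematics}. Academic Press, 1977.
\bibitem{titch} E.~C.~Titchmarsh, {\em The Theory of Functions}, 2nd ed. Oxford University Press, 1939.
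\end{thebibliography}

\end{document}
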